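# THE ORACLE COMPLEXITY OF SELF-CONCORDANT HOMOGENEOUS PROGRAMMING OVER POLYHEDRAL AND CURVED CONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $K$ be a pointed closed convex cone of dimension $n$, $F$ a $\theta$-normal barrier for $K$, and $\phi$ a convex homogeneous function of degree $p\ge1$ that is $\beta$-compatible with $F$. Kalantari solved homogeneous programming and three associated scaling problems in a number of Newton iterations proportional to $\ln(1/\mu)$, where $\mu$ is the normalized minimum of $\phi$. We study when this factor is necessary. The cost is the number of evaluations of $\phi$ and its first two derivatives, and all other computation is free.

If $K$ is polyhedral with $m$ facets, the factor can be reduced exponentially. Given a lower bound $\mu_0>0$ on $\mu$, all four problems are solved to accuracy $\epsilon$ with $O(n^3\Lambda^2)$ evaluations, where $\Lambda=\ln\big(mp\theta(2+\beta)\ln(3/\mu_0\epsilon)\big)$. If $K$ is semialgebraic and not polyhedral, the factor cannot be reduced. For $\beta$ above a constant depending on the cone, the barrier and $p$, every deterministic algorithm needs $\Omega(\ln(1/\mu_0))$ evaluations. For an arbitrary cone and such $\beta$, the deterministic complexity is the logarithm of a covering number of the cone, up to factors of order $\ln\ln(1/\mu_0)$ and a polynomial change in $\mu_0$. The computation between evaluations may be exponential in $n$. For quadratic $\phi$ over the orthant, $n$ linear programs remove $\mu$ from the count of Newton iterations altogether.

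**Key words.** homogeneous programming, matrix scaling, self-concordance, oracle complexity, polyhedral cones, centerpoints, Hilbert geometry

**AMS subject classifications.** 90C25, 90C51, 90C60, 68Q25, 52A20

## 1. Introduction.

Kalantari [11] associates four problems with a homogeneous function $\phi$ on a cone $K$ with barrier $F$. *Homogeneous programming* (HP) concerns the minimum $\mu$ of $\phi$ over the normalized cone. The *scaling problem* (SP) and the *homogeneous scaling problem* (HSP) ask for the minimizers of two potential functions. The *algebraic scaling problem* (ASP) asks for a solution of an equation that generalizes the matrix scaling equation $DQDe=e$. His main complexity theorems assume that $\phi$ is $\beta$-compatible with $F$. They bound the number of Newton iterations by a polynomial in $\theta$ and $\beta$, multiplied by $\ln(1/\mu)$ or $\ln(1/\epsilon)$.

Much has been done on the first factor, for instance in [13] and [22]. This paper is about the second. Newton's method doubles the number of correct digits once it is close to a solution. Interior-point theory guarantees only a fixed number of digits per round of iterations before that moment, and the moment can come arbitrarily late. Is this slow phase inherent in compatible functions?

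The answer depends on the shape of the cone. We count evaluations of $(\phi,\nabla\phi,\nabla^2\phi)$, of which a Newton iteration uses one. Normalize $\phi$ to lie between $\mu_0$ and $1$ on a base of $K$. Let $\mathrm{Comp}(\mu_0)$ be the worst-case number of evaluations that a deterministic algorithm needs for any one of the four problems (Definition 3.4). Fix $K$, $F$, $p$ and $\beta$, and let $\mu_0\to0$.

* **Polyhedral cones** (Theorem 5.3). For every $\beta$, $\mathrm{Comp}(\mu_0)=O\big((\ln\ln(1/\mu_0))^2\big)$. The constant is polynomial in the dimension and polylogarithmic in all other parameters. The same bound, with $\epsilon$ in place of $\mu_0$, holds for minimizing any bounded compatible function over a polytope.
* **Curved cones** (Theorem 7.3). For $\beta$ above a constant $\beta_0$, $\mathrm{Comp}(\mu_0)=\Theta(\ln(1/\mu_0))$. This class contains every nonpolyhedral semialgebraic cone, in particular the second-order and semidefinite cones.
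* **All cones** (Theorem 7.5). For $\beta\ge\beta_0$ and some constants $c,C>0$,
$$\frac{\mathcal E(\mu_0^{-c})}{C\ln\ln(1/\mu_0)}-1\ \le\ \mathrm{Comp}(\mu_0)\ \le\ C\,\mathcal E(\mu_0^{-2})\ln\ln(1/\mu_0),$$
where $\mathcal E$ is the logarithm of a covering number of the cone.

Thus Kalantari's dependence on $\mu$ is optimal over two of his three basic cones. Over the third, the nonnegative orthant, it is exponentially far from optimal.

The reason is that solving any of the four problems amounts to locating a scaling, up to a bounded factor in the order of the cone. We show that a doubly logarithmic number of evaluations either finishes the job or discards a fixed fraction of the candidate scalings. A polyhedral cone has only polylogarithmically many candidates. A curved cone has polynomially many, and an adversary can reveal them a few bits at a time.

These are results on oracle complexity. Our algorithm computes centerpoints of a set whose size is exponential in $n$, and we make no claim that it runs in polynomial time. The lower bounds are proved for deterministic algorithms.

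In § 2 we give examples and discuss earlier work. Definitions and a summary are in § 3. The upper bounds occupy § 4 and § 5, and the lower bounds § 6 and § 7. The quadratic case is treated in § 8.

## 2. History, significance, and examples.

### 2.1. Examples.

Over the orthant with $F(x)=-\sum\ln x_i$, compatible functions include convex quadratic forms, power sums $\sum x_i^p$ with $p\ge 1$, and the function $x^TQx/e^Tx$ with $Q$ positive semidefinite that is studied in [11]. For a quadratic form, ASP is the positive semidefinite matrix scaling problem of Khachiyan and Kalantari [12].

In one variable the improvement is easy to see. To minimize a compatible function on $[\epsilon,1]$, bisect on $\ln x$ until the minimizer is known up to a small relative error, and then apply Newton's method. Both stages are doubly logarithmic. In several variables this argument breaks down in two places. A convex function need not be convex in logarithmic coordinates. Also, it may have very narrow valleys at many scales, so that a gradient says little about where to go. We overcome the second difficulty in § 4 and the first in § 5.

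Over the second-order cone, scalings are, up to a scalar, points of hyperbolic space. A ball of radius $R$ there contains exponentially many well-separated points, whereas a cube of side $R$ in logarithmic coordinates contains polynomially many.

### 2.2. Earlier bounds.

For general convex functions, $\Theta(n\ln(1/\epsilon))$ evaluations are necessary and sufficient as $\epsilon\to0$, over polytopes as over any other body [15]. For compatible functions, the bounds of Nesterov and Nemirovskii [16] and of [11] are linear in $\ln(1/\epsilon)$.

Doubly logarithmic bounds are known for strongly convex functions with Lipschitz Hessian, after an initial phase that depends on their conditioning [3]. They are also known for certain univariate equations [23], and for explicitly given algebraic problems in fixed dimension [18]. Bounds independent of the accuracy are known for linear and some quadratic programs in terms of the constraint matrix [20], [7]. We know of no earlier global bound of order $o(\ln(1/\epsilon))$ for the whole compatible class, and of no lower bound for this class that distinguishes between cones.

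### 2.3. Sources of the ideas.

Cutting a finite candidate set at a centerpoint is a known device [4]. Chen, Li and Yannakakis [5] use a related one to find fixed points of contractions with few queries, likewise without an efficient implementation. Our local step minimizes an upper model, as in cubic regularization [17]. Its analysis, by gaps between scales, is in the spirit of [20].

Lower bounds based on the growth of hyperbolic balls were obtained for geodesically convex optimization by Hamilton and Moitra [9] and by Criscitiello and Boumal [6]. The latter also use a resisting oracle built from bump functions. Our hard functions are perturbations of the multiplicative barrier of Iri and Imai [10]. The slow volume growth of polyhedral Hilbert geometries is studied by Vernicos [21].

## 3. Mathematical preliminaries.

### 3.1. The four problems.

Let $E$ have dimension $n\ge2$. Let $K\subset E$ be a pointed closed convex cone with nonempty interior $K^\circ$ and dual cone $K^*$. A subspace $W$ that meets $K^\circ$, as in [11], is absorbed by replacing $E$ with $W$ and $K$ with $K\cap W$. We write $x\le y$ if $y-x\in K$, and $[x,y]=\{z:x\le z\le y\}$.

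Let $F$ be a $\theta$-normal barrier for $K$. That is, $F$ is convex and $C^3$ on $K^\circ$, tends to infinity at the boundary, and satisfies
$$F(tx)=F(x)-\theta\ln t,\qquad |D^3F(x)[h,h,h]|\le2\|h\|_x^3,$$
where $\|h\|_x^2=D^2F(x)[h,h]$. The dual norm is denoted by $\|\cdot\|_x^*$.

**PROPOSITION 3.1.** *Let $x\in K^\circ$, $z\in K$, $h\in E$ and $s\in K^*$.*

(F1) $-\|h\|_x\,x\le h\le\|h\|_x\,x$. *Hence* $\|s\|_x^*\le\langle s,x\rangle$.

(F2) $\|z\|_x\le\langle-\nabla F(x),z\rangle$, *and* $\|x\|_x^2=\langle-\nabla F(x),x\rangle=\theta$.

(F3) *If* $\|y-x\|_x\le\frac12$, *then* $\frac12\|h\|_x\le\|h\|_y\le2\|h\|_x$.

(F4) *If* $-x\le h\le x$, *then* $\|h\|_x\le\theta$.

(F5) $F(x+z)\le F(x)-\ln(1+\|z\|_x)$.

*Proof.* The first three are standard [16, § 2.1, § 2.3]. For (F4), apply (F2) to $x+h$ and $x-h$ and use the triangle inequality. For (F5), self-concordance gives $\|z\|_{x+tz}\ge\|z\|_x/(1+t\|z\|_x)$. Integrate (F2) along the segment. □

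Fix $x^0\in K^\circ$ and normalize $F(x^0)=0$. Put
$$\ell=-\nabla F(x^0)/\theta,\qquad G=\{x\in K:\ell(x)=1\}.$$
By (F1) and (F2), every $x\in G$ satisfies $x\le\theta x^0$.

Throughout, $\phi$ is continuous on $K$, $C^3$ on $K^\circ$, convex, and homogeneous of degree $p\ge1$. It is *$\beta$-compatible* with $F$, which means
$$|D^3\phi(x)[h,h,h]|\le3\sqrt3\,\beta\,\|h\|_x\,D^2\phi(x)[h,h].$$
Define
$$\mu=\min_G\phi,\qquad\psi=\phi+F,\qquad X=\phi\,\exp(pF/\theta),$$
and let $\psi^*$ and $X^*$ be the infima of $\psi$ and $X$ over $K^\circ$. In [11], $\mu$ is a minimum over the unit sphere. A positive $\mu$ changes only by a bounded factor between the two conventions.

With $L=2+3\sqrt3\beta$, both $f=\phi$ and $f=\psi$ satisfy
$$|D^3f(x)[h,h,h]|\le L\,\|h\|_x\,D^2f(x)[h,h].\tag{3.1}$$

**DEFINITION 3.2.** A point $d\in K^\circ$ solves

* *$\epsilon$-HP* if $d\in G$ and $\phi(d)\le\mu+\epsilon$;
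* *$\epsilon$-SP* if $\psi(d)\le\psi^*+\epsilon$;
* *$\epsilon$-HSP* if $X(d)\le\exp(\epsilon)X^*$;
* *$\epsilon$-ASP* if $\|\nabla\psi(d)\|_d^*\le\epsilon$.

A solution of $\epsilon$-HP distinguishes $\mu\le0$ from $\mu>\epsilon$. The norm in $\epsilon$-ASP is the residual $\|P_d\nabla\psi_d(e_d)\|$ of the scaling equation in [11].

**PROPOSITION 3.3.** ([11, Theorem 4.2, Lemma 9.1, Corollary 9.2]) *If $\mu>0$, then $\psi$ has a minimizer $d^*$, which also minimizes $X$. For every $d\in K^\circ$,*
$$\ln\big(X(d)/X^*\big)\le\tfrac p\theta\big(\psi(d)-\psi^*\big),$$
*with equality if $d$ minimizes $\psi$ on its ray.*

### 3.2. Complexity and entropy.

**DEFINITION 3.4.** An *evaluation* returns the exact value, gradient and Hessian at a chosen point of $K^\circ$. Let $\mathcal C(\mu_0)$ be the class of functions $\phi$ as above, with given $p$ and $\beta$, that satisfy $\mu_0\le\phi\le1$ on $G$. Choose any one of the problems $\mu_0$-HP, $\frac12$-SP, $\frac12$-HSP, $\frac12$-ASP. Then $\mathrm{Comp}(\mu_0)$ is the least $k$ such that some deterministic algorithm solves it for all $\phi\in\mathcal C(\mu_0)$ with at most $k$ evaluations. The algorithm knows $K,F,x^0,p,\beta$ and $\mu_0$.

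**DEFINITION 3.5.** A set is *$\rho$-small* if $y\le(1+\rho)z$ for all $y,z$ in it. For $Y\subset K^\circ$, let $N(Y)$ be the least number of $1$-small sets that cover $Y$. For $M\ge2$, the *box* and the *scaling entropy* are
$$B(M)=[x^0/M,\ Mx^0],\qquad\mathcal E(M)=\ln N(B(M)).$$

**PROPOSITION 3.6.** (i) *For $u\in K^\circ$ and $\alpha\ge1$, the interval $[u/\alpha,\alpha u]$ is a union of at most $(1+4\alpha^2/\rho)^n$ sets that are $\rho$-small.*

(ii) *If $K$ is polyhedral with $m$ facets, then $\mathcal E(M)\le n\ln\big(2m\log_2M+m+1\big)$.*

*Proof.* (i) Use the norm whose unit ball is $[-u,u]$. A ball of radius $\alpha$ is covered by $(1+4\alpha^2/\rho)^n$ balls of radius $\rho/2\alpha$. Two points $y,z$ of the interval that lie in the same small ball satisfy $y-z\le\rho u/\alpha\le\rho z$.

(ii) Write $K=\{x:\langle a_i,x\rangle\ge0,\ 1\le i\le m\}$ with $\langle a_i,x^0\rangle=1$. Classify the points of $B(M)$ by which of the inequalities $\langle a_i,x\rangle\ge2^j$, $|j|\le\log_2M$, they satisfy. Each class is $1$-small. A family of $J$ halfspaces in dimension $n$ produces at most $(J+1)^n$ classes [14]. □

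### 3.3. Summary of the results.

The following diagram shows how the proofs depend on one another.

[Compatibility] ⟹ [Deep Cut Lemma 4.1]

[Deep Cut Lemma] **and** [centerpoints] ⟹ [Covering Theorem 5.1] ⟹ [Polyhedral Complexity Theorem 5.3]

[Perturbed multiplicative barriers] ⟹ [Resisting Oracle Lemma 6.3] ⟹ [Curved Complexity Theorem 7.3]

[Covering Theorem] **and** [Resisting Oracle Lemma] ⟹ [Entropy Theorem 7.5]

## 4. The Deep Cut Lemma.

In this section $|\cdot|$ is the Euclidean norm on $\Re^n$, and $\kappa=10^{-4}$. The number of evaluations below does not depend on how small the eigenvalues of the Hessian are.

**LEMMA 4.1.** (Deep Cut Lemma) *Let $f$ be convex and $C^3$ on the ball $|x|\le4$, with $|f|\le1$ and*
$$|D^3f(x)[h,h,h]|\le\kappa\,|h|\,D^2f(x)[h,h].\tag{4.1}$$
*Let $0<\epsilon\le1/100$. With $O(n\ln\ln(1/\epsilon))$ evaluations one can find $x$ with $|x|\le2$ such that either*

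(i) $|\nabla f(x)|\le\epsilon$, *or*

(ii) $\langle\nabla f(x),y-x\rangle>0$ *for all $y$ with $|y|\le\frac14$.*

*Proof.* Write $g(x)$ and $H(x)$ for the gradient and the Hessian. If $x$ and $x+h$ lie in the ball, then $q(t)=h^TH(x+th)h$ satisfies $|q'|\le\kappa|h|q$. Integrating gives
$$f(x+h)=f(x)+g(x)^Th+\tfrac12\vartheta\,h^TH(x)h,\qquad|\vartheta-1|\le\kappa|h|,\tag{4.2}$$
$$f(x)+f(x+h)-2f(x+\tfrac12h)\ge\tfrac15h^TH(x)h.\tag{4.3}$$
Applying (4.2) to $\pm h$ with $|h|=1$ shows that $\|H(x)\|\le5$ for $|x|\le3$.

*Step 1: a reference point.* For $\lambda>0$, let $x_\lambda$ minimize
$$f_\lambda(x)=f(x)/\lambda+\tfrac12|x|^2$$
over the ball. The norm $|x_\lambda|$ is continuous and nonincreasing in $\lambda$, and it tends to zero. Let $\lambda_*$ be the least $\lambda\ge\epsilon$ with $|x_\lambda|\le1$, and put $x_*=x_{\lambda_*}$. Then $g(x_*)=-\lambda_*x_*$, and either $\lambda_*=\epsilon$ or $|x_*|=1$. These quantities are used only in the analysis.

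Let $a_1\ge\dots\ge a_n$ be the eigenvalues of $H_*=H(x_*)$, and let $a_{n+1}=0$. Define $\Delta(x)=f(x)-f(x_*)+3\lambda_*$. By (4.2), for $|x|\le2$,
$$\tfrac14(x-x_*)^TH_*(x-x_*)\le\Delta(x)\le6\lambda_*+(x-x_*)^TH_*(x-x_*).\tag{4.4}$$

*Step 2: an iteration on the upper model.* Start at the origin. Replace $x$ by $x^+=x+h$, where $h$ minimizes
$$g(x)^Th+\tfrac12(1+\kappa|h|)\,h^TH(x)h\quad\text{subject to }|x+h|\le2.$$
By (4.2), $\Delta(x^+)\le\Delta(x)$. For any $y=x+h$ with $|y|\le2$, the two sides of (4.2) give $f(x^+)\le f(y)+\kappa|h|\,h^TH(x)h$. By (4.3) and $\Delta\ge0$, we have $h^TH(x)h\le5(\Delta(x)+\Delta(y))$. Therefore
$$\Delta(x^+)\le2\Delta(y)+5\kappa\,|y-x|\,\Delta(x).\tag{4.5}$$
The choice $y=x_*$ shows that $\Delta$ is at least halved at each step, as long as $\Delta>72\lambda_*$.

For a second choice, fix $k$ with $a_k>0$. Let $v$ be the orthogonal projection of $x-x_*$ onto the span of the first $k$ eigenvectors of $H_*$. By (4.4), $|v|\le2\sqrt{\Delta(x)/a_k}$. Take
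$$y=\frac{x-v+|v|\,x_*}{1+|v|}.$$
Then $|y|\le2$ and $|y-x|\le4|v|$. The vector $y-x_*=(x-x_*-v)/(1+|v|)$ has norm at most $3$ and lies in the span of the remaining eigenvectors. Hence $\Delta(y)\le6\lambda_*+9a_{k+1}$, and (4.5) gives
$$\Delta(x^+)\le12\lambda_*+18a_{k+1}+\tfrac12\Delta(x)^{3/2}a_k^{-1/2}.\tag{4.6}$$

We now count the iterates with $\Delta>72\lambda_*$. By (4.4), each has $\Delta\le72a_1$, so $\Delta$ lies in one of the $n$ intervals $(72a_{k+1},72a_k]$. Fix such an interval. Because of the halving, at most eight iterates in it have $\Delta\ge a_k/2$. If $x$ and $x^+$ are both counted in this interval, then the first two terms of (4.6) add up to less than $\Delta(x^+)/2$, and so
$$\Delta(x^+)/a_k\le\big(\Delta(x)/a_k\big)^{3/2}.$$
Since $\Delta/a_k\ge\epsilon/5$, only $O(\ln\ln(1/\epsilon))$ iterates in the interval have $\Delta<a_k/2$. Thus a prescribed number $O(n\ln\ln(1/\epsilon))$ of steps yields a point $\bar x$ with $|\bar x|\le2$ and $\Delta(\bar x)\le72\lambda_*$.

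*Step 3: Newton's method converges from $\bar x$ for every $\lambda\ge\lambda_*$.* For such $\lambda$ we have $|x_\lambda|\le1$ and $g(x_\lambda)=-\lambda x_\lambda$. Let $\sigma(x)$ be the norm of $x-x_\lambda$ defined by $\nabla^2f_\lambda(x_\lambda)$, so that $\sigma(x)\ge|x-x_\lambda|$. Since $f_\lambda(\bar x)-f_\lambda(x_\lambda)\le72+2$, (4.2) gives $\sigma(\bar x)\le13$.

By (4.1),
$$|D^3f_\lambda[h,h,h]|\le\kappa\,(D^2f_\lambda[h,h])^{3/2}.$$
Let $|x|\le2$ and $\sigma=\sigma(x)\le13$. The Hessian comparison for self-concordant functions [16, Theorem 2.1.1] places $\nabla^2f_\lambda$, along the segment from $x_\lambda$ to $x$, between $1-\kappa\sigma$ and $1+2\kappa\sigma$ times $\nabla^2f_\lambda(x_\lambda)$. The Newton iterate $\mathcal N_\lambda(x)$ of $f_\lambda$ satisfies
$$\mathcal N_\lambda(x)-x_\lambda=\nabla^2f_\lambda(x)^{-1}\int_0^1\big(\nabla^2f_\lambda(x)-\nabla^2f_\lambda(x_\lambda+t(x-x_\lambda))\big)(x-x_\lambda)\,dt.$$
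Hence $\sigma(\mathcal N_\lambda(x))\le4\kappa\,\sigma(x)^2$. In particular,
$$|\mathcal N_\lambda(\bar x)-x_\lambda|\le0.1\qquad(\lambda\ge\lambda_*),\tag{4.7}$$
and the later iterates converge quadratically.

*Step 4: the choice of $\lambda$.* One evaluation at $\bar x$ determines, for all $\lambda$,
$$\mathcal N_\lambda(\bar x)=(H(\bar x)+\lambda I)^{-1}\big(H(\bar x)\bar x-g(\bar x)\big).$$
Its norm is continuous and nonincreasing in $\lambda$, and it tends to zero. Choose the least $\lambda\ge\epsilon$ for which this norm is at most $\frac12$. If $\lambda_*>\epsilon$, then $|\mathcal N_{\lambda_*}(\bar x)|\ge0.9$ by (4.7). So in every case $\lambda\ge\lambda_*$.

Take $O(\ln\ln(1/\epsilon))$ Newton steps to reach $x$ with $|x-x_\lambda|\le\epsilon/500$. Then $u=-g(x)/\lambda$ satisfies $|u-x_\lambda|\le0.01$. If $\lambda=\epsilon$, then $|x_\lambda|\le0.6$ and (i) holds. Otherwise $|\mathcal N_\lambda(\bar x)|=\frac12$, so $|x_\lambda|\ge0.4$. Then $|u|\ge0.39$ and $|u-x|\le0.02$. This gives $\langle u,x\rangle\ge0.37|u|$, which implies (ii). □

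## 5. The Polyhedral Complexity Theorem.

**THEOREM 5.1.** (Covering Theorem) *Let $K$ be any cone as in § 3, $\mathcal A$ an affine subspace through $x^0$, $M\ge2$, $L\ge2$ and $0<\epsilon<1$. Let $f$ be convex and $C^3$ on $\mathcal A\cap K^\circ$. Assume that $f$ satisfies (3.1) in directions parallel to $\mathcal A$, and that $|f|\le1$ on $\mathcal A\cap B(2M)$. Then a point $d\in\mathcal A\cap B(3M/2)$ with*
$$f(d)\le\min\{f(y):y\in\mathcal A\cap B(M)\}+\epsilon$$
*can be found with*
$$O\Big(n^2\big(\mathcal E(M)+n\ln(L\theta)\big)\ln\ln(L\theta M/\epsilon)\Big)$$
*evaluations. The implied constant is absolute.*

*Proof.* Put
$$r=\kappa/2L,\qquad\rho=r/4\theta,\qquad U(z)=[(1-\rho)z,(1+\rho)z].$$
By Proposition 3.6(i) with $\alpha=2$, the set $\mathcal A\cap B(M)$ is a union of at most $N(B(M))(1+16/\rho)^n$ nonempty $\rho$-small sets. Choose one point in each, and call the resulting set $Z$. Every $y\in\mathcal A\cap B(M)$ lies in $U(z)$ for some $z\in Z$.

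A *centerpoint* of $Z$ is a point $c$ such that every closed halfspace containing $c$ contains at least $|Z|/(n+1)$ points of $Z$. One always exists [14, § 1.4], and it lies in the convex hull of $Z$. The algorithm repeats the following steps while $Z$ is nonempty.

> **Covering algorithm.**
> **Step 1.** Let $c$ be a centerpoint of $Z$. Give $\mathcal A$ the origin $c$ and the norm $|h|=\|h\|_c/r$.
> **Step 2.** Apply Lemma 4.1 with accuracy $\epsilon_1=\epsilon r/(2\theta M^2)$, obtaining $x$. If alternative (i) holds, return $x$.
> **Step 3.** Let $S=\{y\in\mathcal A:\langle\nabla f(x),y-x\rangle\le0\}$. Delete from $Z$ every $z$ with $U(z)\cap S=\emptyset$.

When $Z$ becomes empty, it returns the point of least value among those found in Step 2.

Lemma 4.1 is applicable. Indeed $c\in B(M)$, and the ball $|h|\le4$ has radius $4r\le\frac12$ in the norm $\|\cdot\|_c$. By (F1) it lies in $B(2M)$, and by (F3) inequality (3.1) implies (4.1) on it. Also by (F1), the points found in Step 2 lie in $B(3M/2)$.

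Let $y^*$ minimize $f$ over $\mathcal A\cap B(M)$. Since $-M^2c\le y^*-c\le M^2c$, (F4) gives $|y^*-c|\le\theta M^2/r$. If (i) holds, then by convexity
$$f(x)-f(y^*)\le\epsilon_1(2+\theta M^2/r)\le\epsilon.$$

Suppose that (ii) holds. By (F4), $U(c)\cap\mathcal A$ lies in the ball $|h|\le\frac14$, so it misses $S$. The relation $y\in U(z)$ is convex jointly in $(y,z)$. Therefore the set $\{z:U(z)\cap S\ne\emptyset\}$ is convex, and it does not contain $c$. The surviving points of $Z$ can thus be strictly separated from $c$, and at least $|Z|/(n+1)$ points are deleted. It follows that there are at most
$$1+(n+1)\ln|Z|=O\big(n(\mathcal E(M)+n\ln(L\theta))\big)$$
rounds, where $Z$ is the initial set.

If $Z$ is exhausted, then in some round a point $z$ with $y^*\in U(z)$ was deleted. In that round $y^*\notin S$, and so $f(x)<f(y^*)$. Multiplying the number of rounds by the cost of Lemma 4.1 completes the proof. □

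The four problems reduce to the problem of Theorem 5.1.

**LEMMA 5.2.** *Let $0<\epsilon<1$.*

(i) *Suppose $|\phi|\le1$ on $G$, and let $M=4\theta/\epsilon$. Then $\min_{G\cap B(M)}\phi\le\mu+\epsilon/2$.*

(ii) *Suppose $\phi\in\mathcal C(\mu_0)$. Let $M=2^p\theta^2/\mu_0$ and $V=(2M)^p+\theta\ln(2M)$. Then $d^*\in B(M)$, and $|\psi|\le V$ on $B(2M)$. Every $d\in B(3M/2)$ with*
$$\psi(d)-\psi^*\le\epsilon^2/(512L^2V)$$
*solves $\epsilon$-SP, $\epsilon$-HSP and $\epsilon$-ASP.*

*Proof.* (i) If $x$ minimizes $\phi$ on $G$, use the point $(1-\epsilon/4)x+(\epsilon/4)x^0$.

(ii) We have $\nabla\phi(d^*)=-\nabla F(d^*)$, so Euler's equation gives $p\phi(d^*)=\theta$. Hence $\ell(d^*)^p\le\theta/\mu_0$, and $d^*\le\theta\ell(d^*)x^0\le Mx^0$. By (F2) and convexity,
$$\|x^0\|_{d^*}\le\langle\nabla\phi(d^*),x^0\rangle\le\phi(d^*+x^0)\le(1+\ell(d^*))^p\le M.$$
Thus $x^0\le Md^*$ by (F1). The bound on $|\psi|$ follows from homogeneity and from the monotonicity of $F$ in (F5).

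The claim on SP is clear. The claim on HSP follows from Proposition 3.3, since $V\ge p$.

For ASP, suppose that $\|h\|_d=1$ and $\langle\nabla\psi(d),h\rangle<-\epsilon$. For $|t|\le t_0=1/(4L)$, the point $d+th$ lies in $B(2M)$. By (3.1) and (F3), the function $q(t)=D^2\psi(d+th)[h,h]$ stays within a factor $2$ of $q(0)$ there. The second difference of $\psi$ with step $t_0h$ is at most $4V$, so $q(0)t_0^2/2\le4V$. Hence $q\le256L^2V$. The step $t=\epsilon/(256L^2V)$ then decreases $\psi$ by more than $\epsilon^2/(512L^2V)$, a contradiction. □

**THEOREM 5.3.** (Polyhedral Complexity Theorem) *Let $K$ be polyhedral with $m$ facets, let $F$ be any $\theta$-normal barrier for $K$, and let $0<\epsilon<1$.*

(i) *If $|\phi|\le1$ on $G$, then $\epsilon$-HP can be solved with*
$$O\Big(n^3\ln^2\big(m\theta(2+\beta)\ln(3/\epsilon)\big)\Big)$$
*evaluations.*

(ii) *If $\phi\in\mathcal C(\mu_0)$, then $\epsilon$-SP, $\epsilon$-HSP and $\epsilon$-ASP can be solved with*
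$$O\Big(n^3\ln^2\big(mp\theta(2+\beta)\ln(3/\mu_0\epsilon)\big)\Big)$$
*evaluations.*

*The implied constants are absolute.*

*Proof.* For (i), apply Theorem 5.1 to $f=\phi$ on $\mathcal A=\{\ell=1\}$ with accuracy $\epsilon/2$. For (ii), apply it to $f=\psi/V$ on $\mathcal A=E$ with accuracy $\epsilon^2/(512L^2V^2)$. In both cases take $M$ from Lemma 5.2, and bound $\mathcal E(M)$ by Proposition 3.6(ii). □

*Remark.* Part (i) does not use homogeneity. A polytope is the base $G$ of a polyhedral cone, with $x^0$ its analytic center. So the bound in (i), with $\theta=m$, holds for minimizing any continuous convex $f$ over a polytope, provided that $|f|\le1$ and $f$ is $\beta$-compatible with the logarithmic barrier.

## 6. A resisting oracle.

In this section and the next, constants depend only on $K$, $F$, $x^0$ and $p$, unless otherwise stated. Let $M\ge2$, and define
$$\delta=M^{-2},\qquad Tx=x+\delta\,\ell(x)\,x^0.$$
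The linear map $T$ sends $K\setminus\{0\}$ into $K^\circ$.

Call $s\in K^*$ *admissible* if $1/M\le\langle s,x^0\rangle\le M$. Call a function $w$ on $K^\circ$ *admissible* if it is $C^3$, is homogeneous of degree zero, and satisfies
$$|D^iw(y)[h,\dots,h]|\le\tfrac12\|h\|_y^i,\qquad i=0,1,2,3.\tag{6.1}$$
For admissible $s$ and $w$, put
$$\Phi(y)=\langle s,y\rangle^{\theta+p}\exp\big(F(y)+w(y)\big),\qquad\phi_{s,w}(x)=M^{-C_1}\Phi(Tx),\tag{6.2}$$
where $C_1$ is specified in the next lemma. The function $\phi_{s,w}$ is homogeneous of degree $p$. It is $C^3$ up to the boundary of $K$, away from the origin.

**LEMMA 6.1.** *There are constants $C_1$ and $\beta_0$ such that every $\phi_{s,w}$ is convex, is $\beta_0$-compatible with $F$, and satisfies $M^{-2C_1}\le\phi_{s,w}\le1$ on $G$.*

*Proof.* For $x\in G$ we have $\delta x^0\le Tx\le(\theta+1)x^0$. Hence $M^{-C_1}\le\Phi(Tx)\le M^{C_1}$ for a suitable constant $C_1$.

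The function $\tilde F=F+w$ is $\theta$-logarithmically homogeneous. So $D\tilde F(y)[y]=-\theta$ and $D^2\tilde F(y)[y,\cdot]=-D\tilde F(y)$. Also $D^2\tilde F\ge\frac12D^2F$. Write $h=uy+k$ with $\langle s,k\rangle=0$. By (F1), $|u|\le\|h\|_y$, and so $\|k\|_y\le(1+\sqrt\theta)\|h\|_y$. With $b=D\tilde F(y)[k]$,
$$D\ln\Phi[h]=pu+b,\qquad D^2\ln\Phi[h,h]=-pu^2-2ub+D^2\tilde F[k,k].$$
Consequently
$$D^2\Phi[h,h]/\Phi=(p-1)u^2+\big((p-1)u+b\big)^2+D^2\tilde F[k,k].$$
Thus $\Phi$ is convex.

The $i$-th derivative of $\ln\Phi$ is bounded by $C\|h\|_y^i$ for $i=1,2,3$. Hence $|D^3\Phi[h,h,h]|\le C\Phi\|h\|_y^3$. If $p>1$, the displayed identity gives $D^2\Phi[h,h]\ge c\,\Phi\|h\|_y^2$, and (3.1) follows for $\Phi$ with a constant $L$. If $p=1$, homogeneity gives
$$D^2\Phi[h,h]=D^2\Phi[k,k]\ge\tfrac12\Phi\|k\|_y^2,\qquad D^3\Phi[h,h,h]=D^3\Phi[k,k,k]-3u\,D^2\Phi[k,k],$$
and (3.1) follows again.

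Finally, $T$ preserves the order, so (F1) and (F4) give $\|Th\|_{Tx}\le\theta\|h\|_x$. Composition with $T$ therefore multiplies $L$ by at most $\theta$. □

From now on $\beta\ge\beta_0$ and $\mu_0=M^{-2C_1}$. The next lemma says that any solution locates $s$.

**L​EMMA 6.2.** *There is a constant $C_2$ with the following property. If $d$ solves $\mu_0$-HP, $\frac12$-SP, $\frac12$-HSP or $\frac12$-ASP for $\phi=\phi_{s,w}$, then*
$$\frac{Tz}{\langle s,Tz\rangle}\le C_2\,\frac{Td}{\langle s,Td\rangle}\qquad\text{for all }z\in K\setminus\{0\}.\tag{6.3}$$

*Proof.* Suppose first that $d$ solves $\frac12$-ASP, and put $v=-\nabla F(d)$. By (F2),
$$\tfrac12\langle v,x\rangle\le\langle\nabla\phi(d),x\rangle\le\tfrac32\langle v,x\rangle\qquad(x\in K).$$
By convexity, $\psi(x)\ge\phi(d)-\frac32\theta+\frac12\langle v,x\rangle+F(x)$. The right side is least at $x=2d$. This gives $\psi(d)-\psi^*\le2\theta$.

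In view of Proposition 3.3, in each of the four cases $d$ minimizes a function $\ln\phi+R$ over $K^\circ$ to within $2p$. Here $R=-p\ln\ell$ for HP, and $R=pF/\theta$ otherwise. Both choices of $R$ are nonincreasing in the order of $K$.

Scale $z$ so that $\langle s,Tz\rangle=\langle s,Td\rangle$, and compare $d$ with $d+z$. By (6.1) and (F5),
$$-2p\le(\theta+p)\ln2+1-\ln\big(1+\|Tz\|_{Td}\big).$$
So $\|Tz\|_{Td}$ is bounded by a constant, and (F1) gives (6.3). □

Given $\eta>0$, a *refinement* of a set $S$ of admissible functionals at a point $c\in K^\circ$ is a subset $S'\subset S$, together with an element $s'\in S'$, such that
$$\|s-s'\|_c^*\le\eta\,\langle s',c\rangle\qquad\text{for all }s\in S'.\tag{6.4}$$

**LEMMA 6.3.** (Resisting Oracle Lemma) *There is a constant $\eta\in(0,1)$ with the following property. Let $S_0$ be a nonempty set of admissible functionals. Let a rule be given that refines the current set at any point $c\in G$ with $c\ge\delta x^0/2$. Then some sequence of at most $\mathrm{Comp}(\mu_0)$ applications of the rule leads from $S_0$ to a set $S$ for which a single point $d$ satisfies (6.3) for all $s\in S$.*

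*Proof.* Run an optimal algorithm against the following adversary, which maintains a list of centers $c_1,c_2,\dots$. For a query $x$, let $y=Tx/\ell(Tx)$. If $\|y-c_i\|_{c_i}\ge\frac14$ for all earlier centers, then $y$ becomes the next center $c_j$, and the rule refines $S_{j-1}$ at $c_j$ to $(S_j,s_j)$. Otherwise nothing changes.

Fix a smooth function $\zeta$ with values in $[0,1]$ that equals $1$ on $[0,\frac1{16}]$ and $0$ on $[\frac14,\infty)$. Define
$$b_j(y)=\zeta\big(\|y/\ell(y)-c_j\|_{c_j}^2\big),\qquad\chi_j=b_j\prod_{i<j}(1-b_i).$$
When there are $k$ centers, put, for $s\in S_k$,
$$w_s(y)=(\theta+p)\sum_{j\le k}\chi_j(y)\ln\frac{\langle s_j,y\rangle}{\langle s,y\rangle}.$$
The adversary answers according to $\phi_{s,w_s}$.

*The answers are consistent.* For each query $x$ there is an index $i$, present once that query is processed, with $b_i=1$ near $Tx$. Near $Tx$, therefore, $\chi_j=0$ for $j>i$ and $\sum_{j\le i}\chi_j=1$. So
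$$\ln\Phi(y)=F(y)+(\theta+p)\sum_{j\le i}\chi_j(y)\ln\langle s_j,y\rangle$$
in this neighborhood. The expression depends neither on $s$ nor on later centers.

*Each $w_s$ is admissible.* By homogeneity it suffices to check (6.1) at $y\in G\cap K^\circ$. Only the centers with $\|y-c_j\|_{c_j}\le\frac12$ matter. By (F3), in the norm $\|\cdot\|_y$ they lie within distance $1$ of $y$ and are $\frac18$-separated. So there are at most $17^n$ of them.

We have $|\ell(h)|\le\|h\|_y$, and
$$\frac{y+th}{\ell(y+th)}=y+\frac{t}{1+t\ell(h)}\big(h-\ell(h)y\big).$$
Hence the first three derivatives of each $b_j$, and so of each $\chi_j$, are bounded by a constant in the norm $\|\cdot\|_y$.

For a center that matters, (F1) gives $\langle s_j,y\rangle\ge\frac12\langle s_j,c_j\rangle$ and $\|s_j\|_{c_j}^*\le\langle s_j,c_j\rangle$. Together with (6.4), these show that the function
$$\ln\big(1+\langle s-s_j,y\rangle/\langle s_j,y\rangle\big)$$
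and its first three derivatives are $O(\eta)$. Thus (6.1) holds for a sufficiently small constant $\eta$.

By Lemma 6.1, the answers always agree with a member of $\mathcal C(\mu_0)$. So the algorithm stops after at most $\mathrm{Comp}(\mu_0)$ queries. Its output $d$ is correct for $\phi_{s,w_s}$ for every $s$ in the final set, and Lemma 6.2 applies. □

The proof remains valid if an evaluation reveals the entire germ of $\phi$ at the query point.

## 7. The Curved Complexity Theorem and the Entropy Theorem.

### 7.1. Curved cones.

Let $G^*=\{s\in K^*:\langle s,x^0\rangle=1\}$.

**DEFINITION 7.1.** The cone $K$ is *curved* if there is an injective $C^n$ map $t\mapsto s(t)$ from an interval into the set of exposed points of $G^*$.

The second-order cones of dimension at least three are curved, as are the semidefinite cones of order at least two and the exponential cone. For $h\in E$, write $P_h(t)=\langle s(t),h\rangle$.

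**LEMMA 7.2.** *If $K$ is curved, then there are a compact interval $I_0$ and constants $C_0\ge1$, $c_0>0$ such that the following hold for every subinterval $I\subset I_0$.*

(i) $|I|\max_I|P_h'|\le C_0\max_I|P_h|$ *for all $h\in E$.*

(ii) *For every $t\in I$ there is $z\in G$ with $P_z(t)=0$ and $\max_IP_z\ge c_0|I|^{n-1}$.*

*Proof.* Let $j\le n$ be the largest integer such that $s,s',\dots,s^{(j-1)}$ are linearly independent at some point. Since $\langle s,x^0\rangle=1$ and $s$ is not constant, $j\ge2$. On a compact interval $J$ near that point, every $P=P_h$ solves the same equation
$$P^{(j)}=\sum_{i<j}\alpha_iP^{(i)},$$
with continuous coefficients $\alpha_i$.

For $\tau\in I\subset J$, put $\nu_I(\tau)=\max_{i<j}|I|^i|P^{(i)}(\tau)|$. When $I$ is rescaled to unit length, the coefficients of the equation become $O(|I|)$. By Gronwall's inequality, $P$ differs on $I$ by $O(|I|)\,\nu_I(\tau)$ from its Taylor polynomial of degree $j-1$ at $\tau$. All norms on such polynomials are equivalent. So, after shortening $J$ to a sufficiently small length below $1$,
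$$c\,\nu_I(\tau)\le\max_I|P|\le C\,\nu_I(\tau)$$
uniformly in $h$, $I$ and $\tau$. This gives (i). Since $\nu_I(\tau)\ge|I|^{n-1}\nu_J(\tau)$, it also gives
$$\max_I|P|\ge c\,|I|^{n-1}\max_J|P|.\tag{7.1}$$

Each $s(t)$ is exposed, so there is $z\in G$ such that $P_z$ vanishes at $t$ and nowhere else. Therefore the closed sets
$$\{t\in J:\ P_z(t)=0\text{ and }\max_JP_z\ge1/i\text{ for some }z\in G\},\qquad i=1,2,\dots,$$
cover $J$. By Baire's theorem one of them contains an interval $I_0$. Now (ii) follows from (7.1). □

**THEOREM 7.3.** (Curved Complexity Theorem) *Let $K$ be curved, let $F$ be any $\theta$-normal barrier for $K$, and let $p\ge1$. For every fixed $\beta\ge\beta_0$ and each of the four problems,*
$$\mathrm{Comp}(\mu_0)=\Theta\big(\ln(1/\mu_0)\big)\qquad(\mu_0\to0).$$

*Proof.* The upper bound follows from Lemma 5.2 and the center-of-gravity method [15]. That method minimizes a convex function bounded by $1$ on a convex body, to accuracy $\epsilon$, with $O(n\ln(1/\epsilon))$ evaluations.

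For the lower bound, put $M=\mu_0^{-1/2C_1}$. We apply Lemma 6.3 to sets of the form $s(I)$, starting from $s(I_0)$. Given $I$ and $c$, let $\tau$ maximize $P_c$ on $I$. Choose a subinterval $I'\ni\tau$ of length $\eta|I|/C_0$. If $\|h\|_c\le1$, then $|P_h|\le P_c\le P_c(\tau)$ on $I$, by (F1). Lemma 7.2(i) then gives
$$|P_h(t)-P_h(\tau)|\le\eta P_c(\tau)\qquad(t\in I').$$
So $(s(I'),s(\tau))$ is a refinement.

With $k=\mathrm{Comp}(\mu_0)$, we obtain an interval $I$ of length at least $(\eta/C_0)^k|I_0|$, and a point $d$ that satisfies (6.3) for all $s\in s(I)$.

Fix $t\in I$, take $z$ from Lemma 7.2(ii), and let $t'\in I$ be arbitrary. Write (6.3) for $s(t)$ and $z$, and apply the functional $s(t')$ to it. Then write (6.3) for $s(t')$ and $x^0$, and apply $s(t)$. The results are
$$\frac{P_{Tz}(t')}{P_{Tz}(t)}\le C_2\frac{P_{Td}(t')}{P_{Td}(t)},\qquad 1\le C_2\frac{P_{Td}(t)}{P_{Td}(t')}.$$
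Since $P_{Tz}=P_z+\delta$ and $P_z(t)=0$, their product gives $P_z(t')\le C_2^2\delta$. Hence $c_0|I|^{n-1}\le C_2^2M^{-2}$. This forces $k\ge c\ln M-C$. □

**COROLLARY 7.4.** (Dichotomy) *Let $K$ be semialgebraic, and fix $F$, $p$ and $\beta\ge\beta_0$. If $K$ is polyhedral, then $\mathrm{Comp}(\mu_0)=O\big((\ln\ln(1/\mu_0))^2\big)$. Otherwise $\mathrm{Comp}(\mu_0)=\Theta(\ln(1/\mu_0))$.*

*Proof.* The first case is Theorem 5.3. In the second case $G^*$ is not a polytope. Its exposed points are dense in its extreme points [19, Theorem 18.6], so there are infinitely many of them. They form a semialgebraic set. By $C^n$ cell decomposition [8, Chapter 7], an infinite semialgebraic set contains an injective $C^n$ arc. So $K$ is curved. □

### 7.2. Arbitrary cones.

**THEOREM 7.5.** (Entropy Theorem) *Let $K$ be any cone as in § 3, and fix $F$, $p$ and $\beta\ge\beta_0$. There are constants $c,C>0$, depending on these data and on $x^0$, such that for each of the four problems and all sufficiently small $\mu_0$,*
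$$\frac{\mathcal E(\mu_0^{-c})}{C\ln\ln(1/\mu_0)}-1\ \le\ \mathrm{Comp}(\mu_0)\ \le\ C\,\mathcal E(\mu_0^{-2})\ln\ln(1/\mu_0).$$

*Proof.* The upper bound follows from Theorem 5.1 and Lemma 5.2, since the values of $M$ used there are at most $\mu_0^{-2}$ for small $\mu_0$.

For the lower bound, put $M=\mu_0^{-1/2C_1}$. For $y\in B(M)$, let $s_y=-\nabla F(y)/\theta$. Then $\langle s_y,y\rangle=1$ and $y/M\le x^0\le My$, so $s_y$ is admissible. We apply Lemma 6.3 to sets $\{s_y:y\in Y\}$, starting from $Y=B(M)$.

At a center $c_j$ we have $\delta x^0/2\le c_j\le\theta x^0$. So the numbers $\langle s_y,c_j\rangle$ lie in $O(\ln M)$ ranges $[2^i,2^{i+1})$. Within one range, $\|s_y\|_{c_j}^*\le2^{i+1}$ by (F1). Such a range therefore splits into at most $(1+8/\eta)^n$ classes of diameter at most $\eta2^i$ in this norm. Each nonempty class, with any of its elements, is a refinement. The rule keeps the class for which $N(Y)$ is largest. Since $N$ is subadditive, the final set satisfies
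$$N(Y)\ge N(B(M))\,/\,(C\ln M)^k,\qquad k=\mathrm{Comp}(\mu_0).$$

Let $d$ be the point given by Lemma 6.3, and put $u=Td/\ell(Td)$. Every $y\in B(M)$ is of the form $Tz$ with $z\in K$, because
$$T^{-1}y=y-\tfrac{\delta}{1+\delta}\,\ell(y)x^0\ge0.$$
So for $y\in Y$, (6.3) gives $y\le C_2u/\langle s_y,u\rangle$. In the other direction, (F1) and (F2) give $u\le\theta\langle s_y,u\rangle\,y$.

The numbers $\langle s_y,u\rangle$ again lie in $O(\ln M)$ dyadic ranges. Hence $Y$ is covered by $O(\ln M)$ intervals $[u'/\alpha,\alpha u']$ with $\alpha$ a constant. By Proposition 3.6(i), $N(Y)\le C\ln M$. Thus $\mathcal E(M)\le(k+1)\ln(C\ln M)$. □

## 8. Quadratic functions and matrix scaling.

A quadratic form is determined by one evaluation, so in this case the meaningful cost is arithmetic. Over the orthant, linear programming removes $\mu$ from that cost. The construction averages coordinatewise maximizers, as is done for the central path of a linear program in [2]. In this section the subspace $W$ is kept explicit.

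**THEOREM 8.1.** *Let $Q$ be an $n\times n$ positive semidefinite matrix, $\phi=\frac12x^TQx$, and $F=-\sum\ln x_i$. Let $W\subset\Re^n$ be a subspace containing a positive vector, and let $0<\epsilon<1/4$. One can either find a nonzero $x\ge0$ in $W$ with $Qx=0$, or solve $\epsilon$-SP, $\epsilon$-HSP and $\epsilon$-ASP. This takes $n$ linear programs with $O(n)$ constraints, $O(n\ln n+\ln\ln(1/\epsilon))$ Newton iterations, and $n^{O(1)}$ further arithmetic operations and square roots.*

*Proof.* Factor $Q=R^TR$ with $R$ of order $n$. Maximize each coordinate over the polyhedron
$$\{x\in W:\ x\ge0,\ \|Rx\|_\infty\le1\}.$$
An unbounded ray is a zero of the required kind. Otherwise $\mu>0$. In that case let $\bar x$ be the average of the $n$ maximizers.

The minimizer $\hat d$ of $X$, normalized by $\|R\hat d\|_2=1$, lies in the polyhedron. So $\bar x\ge\hat d/n$, while $\phi(\bar x)\le n/2=n\phi(\hat d)$. Hence $X(\bar x)\le n^3X^*$. By Proposition 3.3, the minimizer of $\psi$ on the ray of $\bar x$ is within $\frac32n\ln n$ of $\psi^*$.

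Each damped Newton step decreases $\psi$ by a constant until the region of quadratic convergence is reached [11, Theorem 3.23]. After $O(\ln\ln(1/\epsilon))$ further steps the Newton decrement is at most $\epsilon$, which settles SP and HSP. For ASP, write the next full step as $d_i'=d_i(1+z_i)$, so that $\|z\|_2\le\epsilon$. The Newton equation gives
$$\langle\nabla\psi(d'),h\rangle=-\sum_i z_i^2h_i/d_i'\qquad(h\in W).$$
So the residual at $d'$ is at most $\|z\|_2^2\le\epsilon$. □

A strongly polynomial algorithm for linear programming has recently been claimed; see the discussion in [1]. We do not use it. Any such algorithm would make the operation count in Theorem 8.1 polynomial in $n$ and $\ln\ln(1/\epsilon)$.

Two questions about Theorem 5.3 remain open. We do not know whether the square on the double logarithm is necessary. Nor do we know whether a doubly logarithmic number of evaluations can be combined with computation that is polynomial in the dimension.
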